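\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
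\newcommand{\loss}{\mathcal{L}_2}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\AC}{\mathrm{AC}^0}

\title{The Limits of Moment Matching for Learning Single Neurons:\\
Bounded Independence Fools Low-Weight\\ Polynomial Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known Statistical Query (SQ) lower bounds for approximately learning a single neuron with Massart noise are quasi-polynomial. They come from distributions that match $k$ moments and are nevertheless told apart by a polynomial threshold function (PTF) of degree $d\ll k$. We ask how large $k$ can be.

We prove that $\poly(d,\log W,1/\eps)$-wise independence $\eps$-fools every degree-$d$, weight-$W$ PTF on the hypercube. In Gaussian space, $\poly(d/\eps)$ matching moments suffice for arbitrary weights. Earlier bounds were at least exponential in $d$. It follows that polylogarithmic independence fools a majority of $\AC$ circuits to any constant error, so this class has a pseudorandom generator with polylogarithmic seed length.

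For learning, we deduce that no SQ lower bound with an $\AC$-samplable null distribution can exceed quasi-polynomial at constant accuracy. We also obtain a quasi-polynomial time algorithm that learns neurons over arbitrary $\AC$ features to error $\opt+\eps$, for constant $\eps$, under every moment-matching marginal and arbitrary label noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{single neuron} is a function $\bz\mapsto f(\langle\bw,\bz\rangle)$, where $\bw\in\R^M$ is a weight vector and $f$ is a monotone activation. A halfspace is the case where $f$ is a step function. Given samples from a distribution $D$ on pairs $(\bz,y)$, a learner seeks a hypothesis $h$ whose loss $\loss(h;D)=\E_D[(h(\bz)-y)^2]$ is close to the loss $\opt$ of the best neuron. In the Massart model, the label of each point disagrees with a fixed neuron with probability at most $\eta<1/2$. In the agnostic model, the labels are arbitrary.

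Diakonikolas and Kane~\cite{DK22} and Nasser and Tiegel~\cite{NT22} showed that efficient Statistical Query (SQ) algorithms cannot approximate $\opt$ within a constant factor for Massart halfspaces. Diakonikolas, Kane, Ren and Sun~\cite{DKRS22} extended this to low-weight halfspaces on the hypercube and to ReLUs. These lower bounds are all quasi-polynomial. For instance, the bound of~\cite{DKRS22} is $\exp(\Omega(\log^{1.05}M))$, while exhaustive search takes time exponential in $M$.

The three proofs follow one plan. The examples of each label are drawn from a distribution that nearly matches $k$ moments of the uniform or Gaussian distribution. The label is predicted well by a degree-$d$ \emph{polynomial threshold function} (PTF), that is, a function $\I[p(\bx)>0]$ with $\deg p\le d$. Listing the monomials of degree at most $d$ turns the PTF into a neuron in dimension $M\ge 2^d$. The resulting lower bound is at most $M^{O(k)}$. The construction of~\cite{DKRS22} has $k\approx d^{20/19}$. A construction with $k$ exponential in $d$ could give far stronger hardness. We are led to ask:
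\begin{center}
\emph{How many moments can a distribution match\\ while a degree-$d$ PTF still distinguishes it from uniform?}
\end{center}

This is also a long-standing question in pseudorandomness. Diakonikolas, Gopalan, Jaiswal, Servedio and Viola~\cite{DGJSV10} proved that $\widetilde O(1/\eps^2)$-wise independence $\eps$-fools halfspaces. Diakonikolas, Kane and Nelson~\cite{DKN10} handled $d=2$. For general $d$, Kane~\cite{Kane11} obtained $k=O_d(\eps^{-2^{O(d)}})$ in Gaussian space. Better bounds are known for functions of few linear forms~\cite{KSV26}. To our knowledge, every dimension-independent bound was at least exponential in $d$. On the hypercube, the same was true of the seed length of specially designed generators~\cite{MZ13}. In Gaussian space, generators with seed length polynomial in $d$ are known~\cite{OST20,KM22}. Their analysis uses sums of many independent moment-matching vectors, so it does not apply to an arbitrary moment-matching distribution.

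\subsection{Our Results}\label{ssec:results}

We show that the answer is polynomial in $d$. A distribution on $\cube$ is \emph{$k$-wise independent} if every $k$ of its coordinates are uniformly distributed. It \emph{$\eps$-fools} a function $g$ if the mean of $g$ under it is within $\eps$ of the mean under the uniform distribution. A PTF has \emph{weight} $W$ if it is defined by a polynomial with integer coefficients whose absolute values sum to at most $W$. Throughout, $d\ge1$, $M,W\ge2$ and $0<\eps\le1/2$.

\begin{theorem}[Bounded Independence Fools Low-Weight PTFs]\label{thm:ptf}
There is $k=(d\log(W)/\eps)^{O(1)}$ such that every $k$-wise independent distribution on $\cube$ $\eps$-fools every PTF of degree $d$ and weight $W$.
\end{theorem}

The exponent is an absolute constant. The instances of~\cite{DKRS22} have $d=O(\log M)$ and $W=\poly(M)$, and in that regime $k=\poly(\log(M)/\eps)$. In Gaussian space no assumption on the weights is needed.

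\begin{theorem}[Moment Matching Fools Gaussian PTFs]\label{thm:gauss}
There is $k=(d/\eps)^{O(1)}$ with the following property. If the moments of a distribution $D$ on $\R^n$ agree with those of $N(0,I)$ up to degree $k$, then every polynomial $p$ of degree at most $d$ satisfies $|\Pr_D[p>0]-\Pr_{N(0,I)}[p>0]|\le\eps$.
\end{theorem}

One might hope to escape Theorem~\ref{thm:ptf} by replacing monomials with richer features. Our next result covers all features computed by constant-depth circuits.

\begin{definition}[Neurons over $\AC$ Features]\label{def:neuron}
A \emph{depth-$h$ feature map} is a function $\Phi:\cube\to\{0,1\}^M$, with $n\le M$, each coordinate of which is computed by an AND/OR/NOT circuit of depth $h$ and size at most $M$. A \emph{weight-$W$ neuron} is a function $g(\bz)=f(\langle\bw,\bz\rangle)$ with $\bw\in\Z^M$, $\|\bw\|_1\le W$ and $f:\R\to[0,1]$ monotone.
\end{definition}

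Monomials over $\{0,1\}$ are AND gates, so they form a depth-one feature map. If $f$ is $1$-Lipschitz, as for a ReLU clipped to $[0,1]$, then real weights are covered as well. Indeed, rounding them to multiples of $\eps/M$ changes the output by at most $\eps$, and the scale can be absorbed into $f$.

\begin{theorem}[Polylogarithmic Independence Fools Neurons over $\AC$]\label{thm:ac0}
There is $k=(\log(MW)/\eps)^{O_h(1)}$ such that every $k$-wise independent distribution $\eps$-fools $g\circ\Phi$, for every depth-$h$ feature map $\Phi$ and every weight-$W$ neuron $g$.
\end{theorem}

Thus, at constant error, Braverman's theorem~\cite{Bra10} survives the addition of a majority gate at the top of the circuit. A $k$-wise independent string can be generated from $O(k\log n)$ random bits. We therefore get an explicit generator for $\mathrm{MAJ}\circ\AC$ with seed length $\polylog(M)$ and error $1/\polylog(M)$. The best previous seed length that we know of, even for a majority of AND gates and constant error, is $2^{O(\sqrt{\log M})}$~\cite{LVW93,Vio07,ST18}. Those generators also handle more general top gates.

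We now return to learning. SQ lower bounds are proved by showing that noisy instances cannot be distinguished from a null distribution with independent labels. The next theorem limits every such argument whose null is sampled by constant-depth circuits, whatever the alternatives may be.

\begin{theorem}[Quasi-Polynomial Ceiling for SQ Lower Bounds]\label{thm:sq}
Let $\Phi$ be a depth-$h$ feature map. Let $D_0$ be the law of $(\Phi(\bx),y)$, where $\bx$ is uniform and $y\in\{0,1\}$ is independent of $\bx$. There is a fixed list of at most $Q=\exp((\log(MW)/\eps)^{O_h(1)})$ statistical queries, of tolerance $1/Q$, that distinguishes $D_0$ from every distribution $D$ on $\{0,1\}^M\times\{0,1\}$ for which some weight-$W$ neuron $g$ has $|\loss(g;D)-\loss(g;D_0)|\ge\eps$.
\end{theorem}

The null distribution of~\cite{DKRS22} has this form, and their gap is $\eps=1/\polylog(M)$. So their lower bound is optimal for their method up to the power of $\log M$ in the exponent. Since $D$ is arbitrary, the ceiling also holds at Massart noise rate $\eta=1/2$, which they suggested might be much harder.

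Finally, we obtain a learning algorithm. Call a distribution on $\cube$ \emph{nearly $k$-wise independent} if every nonempty parity of at most $k$ bits has bias at most $(n+1)^{-k}$.

\begin{theorem}[Learning under Moment-Matching Marginals]\label{thm:learn}
There are $k=(\log(MW)/\eps)^{O_h(1)}$ and an algorithm running in time $(n+1)^{O(k)}$ with the following guarantee. Let $D$ be any distribution on $\cube\times[0,1]$ whose marginal is nearly $k$-wise independent. Let $\opt$ be the infimum of $\loss(g\circ\Phi;D)$ over all depth-$h$ feature maps $\Phi$ and weight-$W$ neurons $g$. Given samples from $D$, the algorithm outputs a hypothesis of loss at most $\opt+\eps$ with probability at least $2/3$.
\end{theorem}

These results do not settle the fully distribution-free problem, which may still require more than quasi-polynomial time. We also do not remove the dependence on $W$ from Theorem~\ref{thm:ptf}, and we have not optimized the exponents.

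\subsection{Technical Overview}\label{ssec:overview}

For any polynomial $u$, the polynomial $(1-pu^2)^2$ is nonnegative everywhere and is at least $1$ wherever $p\le0$. It is therefore an upper bound on $\I[p\le0]$ at \emph{every} point. This includes the exponentially rare points on which a $k$-wise independent distribution may live. Squaring to obtain a pointwise bound goes back to work on DNFs and $\AC$~\cite{Baz09,Raz09,Bra10}. Our task is to find a low-degree $u$ with $pu^2\approx\I[p>0]$ under the uniform distribution.

So $u$ should resemble $\I[p>0]/\sqrt p$. The difficulty is that $p$ ranges over many scales. A univariate polynomial in $p$ would need degree polynomial in $W$. Applying the noise operator to $\I[p>0]/\sqrt p$ fails too, because it moves mass to rare points where $|p|$ is huge.

We instead average over random restrictions $\rho$ and keep only the good ones. A restriction is good if $p_\rho$ has positive mean and its variance is much smaller than its squared mean. We let $u(\bx)$ be the average of $\I[\rho\text{ good}]/\sqrt{\E p_\rho}$ over the restrictions consistent with $\bx$. Three steps show that this works.

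First, vector-valued polynomials of bounded range are multiplicatively stable under noise (Section~\ref{ssec:stab}). This rests on the bound $8d\sqrt n$ for the average sensitivity of PTFs, which is the asymptotic form of the Gotsman--Linial conjecture~\cite{GL94}. \emph{That bound and its operator proof are not ours.} We recall them from a 2026 OpenAI preprint~\cite{OAI26}. Since we reproduce the argument from memory, we give it in full, so that nothing depends on the citation.

Second, under a restriction that leaves a $1/\poly(d,\log W,1/\eps)$ fraction of the variables free, $p$ usually has small relative variance (Section~\ref{ssec:restrict}). Stability of $p$ alone does not give this, as the variance could come from a $2^{-\Theta(d)}$ fraction of the subcube. We apply stability to a vector of derivatives of $p$, whose order is chosen so that its variation is essentially linear. The use of derivatives follows the Gaussian ``local hyperconcentration'' results of~\cite{OST20,KM22}. On the hypercube the vector of derivatives depends on the restriction, and we decouple the two by splitting the free variables at random. An earlier Boolean restriction lemma~\cite{KKL17} has super-exponential dependence on $d$.

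Third, every average over restrictions is exponentially close to a low-degree polynomial (Section~\ref{ssec:approx}). The error is small enough to absorb the factor $W$. We need this in $L_8$, where plain Fourier truncation is unbounded. So we truncate a Taylor series after a conformal change of the noise parameter. Complex noise parameters were used for related purposes in~\cite{MN14,EI20}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
Unless stated otherwise, probabilities, expectations and the norms $\|\cdot\|_q$ of functions refer to the uniform distribution on $\cube$. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $\chi_T(\bx)=\prod_{i\in T}x_i$ and $p=\sum_T\widehat p(T)\chi_T$. The degree-$j$ part of $p$ is $p^{=j}$, and $\partial_Tp=\sum_{U\supseteq T}\widehat p(U)\chi_{U\setminus T}$.

\paragraph{Restrictions}
A \emph{$\delta$-restriction} is a random $\rho\in\{+1,-1,*\}^n$ with independent coordinates. Each coordinate is $*$ with probability $\delta$ and is a uniform sign otherwise. We couple $\rho$ with a uniform point $\bx$ by filling in the stars uniformly. The restriction of $p$ to the free variables is $p_\rho$. For a function $F$ of restrictions, define
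\[
(KF)(\bx)=\E[F(\rho)\mid\bx].
\]

\paragraph{Statistical Queries and Sandwiches}
A statistical query~\cite{Kea98} of tolerance $\tau$ is a function with values in $[-1,1]$. It is answered by its mean under the input distribution, up to additive error $\tau$.

\begin{definition}[Sandwich]
An \emph{$\eps$-sandwich of degree $k$} for $g:\cube\to[0,1]$ is a pair of polynomials $g_-,g_+$ of degree at most $k$ with $g_-\le g\le g_+$ pointwise and $\E[g_+-g_-]\le\eps$.
\end{definition}

A function with such a sandwich is $\eps$-fooled by every $k$-wise independent distribution. We use the following standard results.

\begin{fact}[Hypercontractivity; see {\cite[Chapter 9]{OD14}}]\label{fact:hyper}
Every $q:\cube\to\R$ satisfies $\|q\|_4^2\le\sum_T3^{|T|}\widehat q(T)^2$. If $\deg q\le d$, then $\|q\|_2\le e^d\|q\|_1$.
\end{fact}

\begin{fact}[\cite{Bra10}]\label{fact:braverman}
A function computed by an AND/OR/NOT circuit of depth $h$ and size $M$ has an $\eps$-sandwich of degree $(\log(M/\eps))^{O_h(1)}$.
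\end{fact}

\begin{fact}[\cite{CW01}]\label{fact:cw}
If $p$ is a nonzero polynomial of degree at most $d$ and $\bz\sim N(0,I)$, then $\Pr[|p(\bz)|\le t\,\E[p(\bz)^2]^{1/2}]=O(d\,t^{1/d})$ for all $t>0$.
\end{fact}

\section{Construction of the Sandwiching Polynomials}\label{sec:construction}

All of our theorems follow from the next proposition, which is proved in Section~\ref{ssec:proof}.

\begin{proposition}\label{prop:main}
Let $p:\cube\to\R$ have degree at most $d$ and $\|p\|_2\le W$. There is a real polynomial $u$ of degree $(d\log(W)/\eps)^{O(1)}$ such that
\[
\E[(1-pu^2)^2]\le\Pr[p<1]+\eps .
\]
Moreover, $\|u\|_2\le3$, and $u$ is invariant under every permutation of the variables that preserves $p$.
\end{proposition}

\subsection{Stability of Vector-Valued Polynomials}\label{ssec:stab}

The \emph{average sensitivity} of a Boolean function is the expected number of neighbors of a uniform point on which the function takes a different value.

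\begin{lemma}[\cite{OAI26}]\label{lem:gl}
A degree-$d$ PTF on $\cube$ has average sensitivity at most $8d\sqrt n$.
\end{lemma}

\begin{proof}
After subtracting a small constant, we may assume that the defining polynomial $p$ has no zeros on the cube. We work with functions on the cube under the standard inner product. Let $U_r=\{\sqrt{|p|}\,a:\deg a\le r\}$ and $U_{-1}=\{0\}$. Let $\Pi_r$ be the orthogonal projection onto $U_r\cap U_{r-1}^\perp$, which has rank $\binom nr$. The symmetric matrix
\[
A=\sum_{r=0}^n(r-n/2)\Pi_r
\]
satisfies $\|A\|_F^2=2^nn/4$. We first show that it is supported mostly on edges, provided that its diagonal is small.

Let $Z_i$ be multiplication by $x_i$. It is symmetric and maps $U_r$ into $U_{r+1}$, so $\Pi_rZ_i\Pi_s=0$ for $|r-s|>1$. With $J=e^{\bi\pi A/2}$, it follows that
\[
AZ_i-Z_iA=(JZ_iJ^{-1}-J^{-1}Z_iJ)/(2\bi).
\]
The right side has operator norm at most $1$. The left side has entries $A_{\bx\by}(y_i-x_i)$. Hence
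\begin{equation}\label{eq:row}
\sum_{\by:\,y_i\ne x_i}A_{\bx\by}^2\le1/4\qquad\text{for all $\bx$ and $i$}.
\end{equation}
Let $a_0,a_1,a_2$ be the sums of $A_{\bx\by}^2$ over ordered pairs at Hamming distance $0$, $1$, and at least $2$. Summing~\eqref{eq:row} over $\bx$ and $i$ gives $a_1+2a_2\le2^nn/4=a_0+a_1+a_2$. So $a_2\le a_0$, and
\begin{equation}\label{eq:edges}
a_1\ge2^nn/4-2a_0 .
\end{equation}

Next, let $H$ be multiplication by $\chi_{[n]}\,\mathrm{sign}(p)$. If $\deg a+\deg b+d<n$, then $\sum_{\bx}(abp\chi_{[n]})(\bx)=0$. Hence $\Pi_rH\Pi_s=0$ when $r+s<n-d$. Draw $(r,s)$ with probability $2^{-n}\|\Pi_rH\Pi_s\|_F^2$. As $H$ is orthogonal, both marginals are $\mathrm{Bin}(n,1/2)$. So $\xi=r-n/2$ and $\xi'=n/2-s$ have the same law, and $\xi\ge\xi'-d$ always.

The function $\psi(t)=t|t|$ is increasing and satisfies
\[
(t-t')^2/2\le|\psi(t)-\psi(t')|\le|t-t'|\,(|t|+|t'|).
\]
The variable $\psi(\xi)-\psi(\xi')$ has mean zero, and its negative part is at most $d(|\xi|+|\xi'|)$. Since $\E|\xi|\le\sqrt n/2$, we get
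\[
2^{-n}\|AH+HA\|_F^2=\E(\xi-\xi')^2\le2\,\E|\psi(\xi)-\psi(\xi')|\le4d\sqrt n .
\]
The entries of $AH+HA$ are $(H_{\bx\bx}+H_{\by\by})A_{\bx\by}$. The first factor is $\pm2$ on the diagonal and on every sensitive edge. Let $a_1'$ be the part of $a_1$ that comes from sensitive edges. Then $a_0+a_1'\le2^nd\sqrt n$.

Let $N$ be the number of ordered sensitive edges. By~\eqref{eq:row}, $a_1\le a_1'+(2^nn-N)/4$. Together with~\eqref{eq:edges}, this gives $N/4\le2a_0+a_1'\le2\cdot2^nd\sqrt n$.
\end{proof}

Call $(\bx,\by)$ a \emph{$\delta$-noisy pair} if $\bx$ is uniform and $\by$ is obtained as follows. Each coordinate in some fixed subset of $[n]$ is resampled independently, with a common probability of at most $\delta$. The other coordinates are copied.

\begin{lemma}\label{lem:stab}
Let $P:\cube\to\R^N$ have coordinates of degree at most $d$, and let $(\bx,\by)$ be a $\delta$-noisy pair. For $\tau>0$, $R\ge3$ and $0<\alpha\le1$,
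\[
\Pr\big[\|P(\bx)-P(\by)\|>\alpha(\|P(\bx)\|+\tau)\big]
\le\frac{125\,d\sqrt\delta\,\ln R}{\alpha}+2\,\Pr\big[\|P(\bx)\|>(R-1)\tau\big].
\]
\end{lemma}

\begin{proof}
We first show that a degree-$d$ PTF takes different values at $\bx$ and $\by$ with probability at most $8d\sqrt\delta$. We use the reduction of Peres~\cite{Per04}. By fixing the copied coordinates, we may assume that there are none. Assign each coordinate to one of $m=\lfloor2/\delta\rfloor$ blocks at random, and multiply each block of a uniform point by its own sign variable. This gives a degree-$d$ PTF in $m$ variables. By Lemma~\ref{lem:gl}, a random edge of the $m$-cube is sensitive with probability at most $8d/\sqrt m\le8d\sqrt\delta$. Such an edge flips each original coordinate independently with probability $1/m\ge\delta/2$. The bound follows, because noise sensitivity is nondecreasing in the flip probability on $[0,1/2]$.

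Now let $P'=(P,\tau)\in\R^{N+1}$, so that $\tau\le\|P'\|\le\|P\|+\tau$. Let $\theta$ be the angle between $P'(\bx)$ and $P'(\by)$. A random hyperplane through the origin separates these vectors with probability $\theta/\pi$. Each hyperplane defines a degree-$d$ PTF, so $\E\theta\le8\pi d\sqrt\delta$.

Let $\ell=\min\{\ln(\|P'\|/\tau),\ln R\}$. For $0<t<\ln R$, the function $\I[\ell>t]$ is a PTF of degree $2d$. Integrating over $t$ gives $\E|\ell(\bx)-\ell(\by)|\le16d\sqrt\delta\ln R$.

By Markov's inequality, except with the probability stated in the lemma, we have $\theta\le\alpha/3$ and $|\ell(\bx)-\ell(\by)|\le\alpha/3$, and both $\|P'(\bx)\|$ and $\|P'(\by)\|$ are at most $R\tau$. In that case
\[
\|P(\bx)-P(\by)\|\le(e^{\alpha/3}-1+\theta)\|P'(\bx)\|\le\alpha\|P'(\bx)\|. \qedhere
\]
\end{proof}

\subsection{A Restriction Lemma with Polynomial Dependence on the Degree}\label{ssec:restrict}

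\begin{lemma}\label{lem:restrict}
There is an absolute constant $c>0$ with the following property. Let $\deg p\le d$, $\|p\|_2\le W$ and $0<\lambda\le1/(6d)$. Put $L=\log W+d\log(1/\lambda)$ and $\delta=c\lambda^3/(d^4L^2)$. With probability at least $1-\lambda$, a $\delta$-restriction $\rho$ satisfies
\[
\var[p_\rho]\le2\lambda\,\big(1+\E[p_\rho]^2\big).
\]
\end{lemma}

\begin{proof}
Let $S$ be the set of free variables. Write $p_\rho=\sum_{U\subseteq S}c_U\chi_U$ and $m_j=\sum_{|U|=j}c_U^2$. If $m_j\le\lambda^j(1+m_0)$ for all $j\ge1$, then the conclusion holds for $\rho$. Otherwise, let $k\in[d]$ be the least maximizer of $m_j/\lambda^j$ over $j\ge1$, and call $\rho$ \emph{$k$-bad}. A $k$-bad restriction has $m_k>\lambda^k(1+m_0)$. Hence
\begin{equation}\label{eq:bad}
m_k\ge\lambda^d\qquad\text{and}\qquad m_j\le\lambda^{j-k}m_k\quad\text{for all }j\ge0 .
\end{equation}

Fix $k\in[d]$ and consider the following experiment. Draw $(\rho,\bx)$. Put each element of $S$ into a set $B$ independently with probability $1/k$, and let $A=S\setminus B$. Obtain $\by$ from $\bx$ by resampling the coordinates in $B$. Define the vector-valued polynomial
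\[
P_A=(\partial_Tp)_{T\subseteq A,\ |T|=k-1}.
\]
Set $\tau=\lambda^{d/2}$ and $\alpha=\sqrt\lambda/150$. Let $\mathcal E$ be the event $\|P_A(\bx)-P_A(\by)\|>\alpha(\|P_A(\bx)\|+\tau)$.

\begin{claim}\label{clm:unstable}
If $\rho$ is $k$-bad, then $\Pr[\mathcal E\mid\rho]\ge1/2200$.
\end{claim}

\begin{proof}
Condition on $\rho$, and for now also on $B$. The coordinate $T$ of $\Delta=P_A(\bx)-P_A(\by)$ is
\[
\Delta_T=\sum_{T\subseteq U\subseteq S,\ U\cap B\ne\emptyset}c_U\big(\chi_{U\setminus T}(\bx)-\chi_{U\setminus T}(\by)\big).
\]
View this as a polynomial in the independent uniform bits $\bx_S$ and $\by_B$. All of the displayed monomials are distinct.

A set $U$ of size $k+j$ that meets $B$ contributes two monomials of degree $j+1$ to each of at most $\binom{k+j-1}{k-1}\le k^j$ coordinates $T$. Sets of size less than $k$ contribute nothing. By the triangle inequality, Fact~\ref{fact:hyper} and~\eqref{eq:bad},
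\[
\big(\E\|\Delta\|^4\big)^{1/2}\le\sum_T\|\Delta_T\|_4^2\le2\sum_{j\ge0}3^{j+1}k^jm_{k+j}\le6m_k\sum_{j\ge0}(3k\lambda)^j\le12m_k .
\]
Counting in the same way gives
\[
\E\|P_A(\bx)\|^2\le\sum_{j\ge0}k^jm_{k-1+j}\le2m_k/\lambda .
\]
Both bounds hold for every $B$, so they also hold when $B$ is random.

For a lower bound, keep only the sets $U$ with $|U|=k$ and $|U\cap B|=1$. A set of size $k$ has the latter property with probability $(1-1/k)^{k-1}\ge1/3$, which is read as $1$ when $k=1$. Averaging over $B$ gives $\E\|\Delta\|^2\ge2m_k/3$. By the Paley--Zygmund inequality,
\[
\Pr\big[\|\Delta\|^2\ge m_k/3\big]\ge\frac14\cdot\frac{(2/3)^2}{144}=\frac1{1296}.
\]
By Markov's inequality, $\|P_A(\bx)\|\le80\sqrt{m_k/\lambda}$ except with probability $1/3200$. Also $\tau\le\sqrt{m_k}$ by~\eqref{eq:bad}. Since $81\sqrt3<150$, the event $\mathcal E$ has probability at least $1/1296-1/3200\ge1/2200$.
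\end{proof}

Now condition on $A$ instead of on $\rho$. The polynomial $P_A$ is then fixed, and $\bx$ is uniform. Each coordinate outside $A$ lies in $B$ independently with probability $(\delta/k)/(1-\delta+\delta/k)\le\delta$. So $(\bx,\by)$ is a $\delta$-noisy pair.

We have $\E\|P_A(\bx)\|^2\le2^dW^2$. For $R=1+100W\lambda^{-d-1}$, Markov's inequality gives $\Pr[\|P_A(\bx)\|>(R-1)\tau]\le\lambda^2/10^4$. As $\ln R=O(L)$, Lemma~\ref{lem:stab} yields
\[
\Pr[\mathcal E]\le O\big(dL\sqrt{\delta/\lambda}\big)+2\lambda^2/10^4 .
\]
By Claim~\ref{clm:unstable}, $\rho$ is $k$-bad with probability at most $2200\,\Pr[\mathcal E]$. Summing over $k$, the conclusion fails with probability at most $O(d^2L\sqrt{\delta/\lambda})+d\lambda^2$. This is at most $\lambda$ when $c$ is small enough.
\end{proof}

\subsection{Low-Degree Approximation of Averaged Restrictions}\label{ssec:approx}

\begin{lemma}\label{lem:approx}
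There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$, and let $F$ be any real function of $\delta$-restrictions. For every $k$ there is a real linear combination $u$ of $(KF)^{=0},\dots,(KF)^{=k}$ with
\[
\|KF-u\|_8\le\delta^{-C}\exp(-\delta^Ck)\,\max|F| .
\]
\end{lemma}

\begin{proof}
Consider first $n=1$, and allow $F$ to be complex. Write $F(*)=a$ and $F(\sigma)=b+\sigma c$ for $\sigma=\pm1$. For $z\in\C$ define
\[
(K_zF)(\sigma)=\delta a+(1-\delta)b+z(1-\delta)c\,\sigma .
\]
Then $K_1=K$. Let $\Omega$ be the set of $z$ for which $\E|K_zF|^8\le\E|F(\rho)|^8$ holds for all complex $F$. Since $K_z$ is affine in $z$, the set $\Omega$ is convex. By Jensen's inequality, $1\in\Omega$. The key point is that $\Omega$ extends beyond $1$.

\begin{claim}\label{clm:domain}
There is an absolute constant $0<c_0\le1$ such that $\Omega$ contains the disc $|z|\le c_0$ and the point $\kappa=1+c_0\delta/(1-\delta)$.
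\end{claim}

\begin{proof}
For $v,w\in\C$ put $H(z)=\E_\sigma|v+\sigma zw|^8$ and $N(v,w)=\max(|v|,|w|)^6|w|^2$. By Jensen's inequality,
\begin{equation}\label{eq:convex}
H(1)\ge(|v|^2+|w|^2)^4\ge|v|^8+N(v,w).
\end{equation}
In the expansion of $H(z)$, every term other than $|v|^8$ has degree at least two in $(zw,\overline{zw})$. So there is an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:smooth}
|H(z)-H(z')|\le C_1|z-z'|\,N(v,w)\qquad\text{for }|z|,|z'|\le2 .
\end{equation}
Let $c_0=2^{-7}/C_1$. For $|z|\le c_0$, these two inequalities give $H(z)\le H(1)$. Taking $v+\sigma w=(K_1F)(\sigma)$, we get $\|K_zF\|_8\le\|K_1F\|_8$. This proves the first assertion.

For the second, take $v=(a+b)/2$ and $w=c/2$. For each $\sigma$, the numbers $b+\sigma c$ and $a$ have midpoint $v+\sigma w$ and half-difference $w_\sigma=(b-a)/2+\sigma w$. By~\eqref{eq:convex},
\[
\tfrac12|a|^8+\tfrac12|b+\sigma c|^8\ge|v+\sigma w|^8+N(v+\sigma w,w_\sigma).
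\]
For at least one $\sigma$ we have $|w_\sigma|\ge|w|$. For that $\sigma$, also $\max(|v+\sigma w|,|w_\sigma|)\ge\max(|v|,|w|)/2$. Averaging over $\sigma$ and using~\eqref{eq:smooth},
\begin{equation}\label{eq:half}
\tfrac12|a|^8+\tfrac12\E_\sigma|b+\sigma c|^8\ge H(1)+2^{-7}N(v,w)\ge H(1+c_0).
\end{equation}
Finally,
\[
(K_\kappa F)(\sigma)=(1-2\delta)(b+\sigma c)+2\delta\big(v+\sigma(1+c_0)w\big).
\]
Convexity and~\eqref{eq:half} give $\E|K_\kappa F|^8\le\delta|a|^8+(1-\delta)\E_\sigma|b+\sigma c|^8$, as required.
\end{proof}

We return to general $n$. For $z\in\Omega$, applying the one-variable inequality to one coordinate at a time shows that $K_z^{\otimes n}$ is an $L_8$ contraction. Moreover, $K_z^{\otimes n}F=\sum_jz^j(KF)^{=j}$.

Choose an absolute constant $0<\gamma<1$ such that $2|1-2^\gamma e^{\bi\theta}|\le c_0$ whenever $|\theta|\le\gamma\pi/2$. On the open unit disc define
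\[
\phi(\zeta)=\kappa\big(1-(1-\zeta)^\gamma\big).
\]
We can write $(1-\zeta)^\gamma=t\,2^\gamma e^{\bi\theta}$ with $0<t<1$ and $|\theta|\le\gamma\pi/2$. Then $\phi(\zeta)=(1-t)\kappa+t\kappa(1-2^\gamma e^{\bi\theta})$. Since $\kappa\le2$, Claim~\ref{clm:domain} and convexity show that $\phi(\zeta)\in\Omega$. Expand
\[
\sum_j\phi(\zeta)^j(KF)^{=j}=\sum_{m\ge0}\zeta^mq_m .
\]
The left side has $L_8$ norm at most $\max|F|$ throughout the disc. By Cauchy's integral formula, $\|q_m\|_8\le\max|F|$. The function $\phi$ has real Taylor coefficients and $\phi(0)=0$. So $q_m$ is a real linear combination of the $(KF)^{=j}$ with $j\le m$.

Let $s=(1-1/\kappa)^{1/\gamma}$, so that $\phi(1-s)=1$. We have $s\ge(c_0\delta/2)^{1/\gamma}\ge\delta^C$ for a suitable $C$. The polynomial $u=\sum_{m\le k}(1-s)^mq_m$ satisfies $\|KF-u\|_8\le s^{-1}e^{-sk}\max|F|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{ssec:proof}

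Let $\lambda=(\eps/100)^4/d$, and take $\delta$ from Lemma~\ref{lem:restrict}. Then $1/\delta=(d\log(W)/\eps)^{O(1)}$. Write $\mu_\rho=\E[p_\rho]$. Call $\rho$ \emph{good} if $\mu_\rho\ge1/2$ and $\var[p_\rho]\le10\lambda\mu_\rho^2$. Let $G(\bx)=\Pr[\rho\text{ is good}\mid\bx]$.

\paragraph{Most positive points have good restrictions.}
By Lemma~\ref{lem:restrict} and Chebyshev's inequality, except with probability $33\lambda$ over $(\rho,\bx)$ we have both
\[
\var[p_\rho]\le2\lambda(1+\mu_\rho^2)\qquad\text{and}\qquad|p(\bx)-\mu_\rho|\le(1+|\mu_\rho|)/4 .
\]
If also $p(\bx)\ge1$, the second inequality forces $\mu_\rho\ge1/2$. The first then shows that $\rho$ is good. Hence $\E[(1-G)\,\I[p\ge1]]\le33\lambda$. Since $(1-G^2)^2\le\min\{1,2(1-G)\}$, we obtain
\begin{equation}\label{eq:G}
\E[(1-G^2)^2]\le\Pr[p<1]+66\lambda .
\end{equation}

\paragraph{An approximate inverse square root.}
Let $F(\rho)=\mu_\rho^{-1/2}$ if $\rho$ is good, and $F(\rho)=0$ otherwise. Then $0\le F\le\sqrt2$. For $t<0$ put $\sqrt t=\bi\sqrt{|t|}$. With this convention, $|\sqrt t-1|^2\le|t-1|$ for all real $t$. By Jensen's inequality,
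\[
\E\big|\sqrt p\,KF-G\big|^4
\le\E\Big[\I[\rho\text{ good}]\,\big|\sqrt{p(\bx)/\mu_\rho}-1\big|^4\Big]
\le\E\Big[\I[\rho\text{ good}]\,\frac{\var[p_\rho]}{\mu_\rho^2}\Big]\le10\lambda .
\]

\paragraph{Passing to a polynomial.}
By Fact~\ref{fact:hyper}, $\|\sqrt p\|_8=\|p\|_4^{1/2}\le3^dW$. Lemma~\ref{lem:approx} gives a real polynomial $u$ with $\|KF-u\|_8\le\lambda^{1/4}/(3^dW)$, of degree
\[
O\Big(\delta^{-C}\log\frac{3^dW}{\lambda\delta}\Big)=(d\log(W)/\eps)^{O(1)} .
\]
By H\"older's inequality, $\|\sqrt p\,(KF-u)\|_4\le\lambda^{1/4}$. So $r=\sqrt p\,u-G$ has $\|r\|_4\le\beta$, where $\beta=3\lambda^{1/4}\le1$. Since $pu^2-G^2=r(r+2G)$, we get $\|pu^2-G^2\|_2\le3\beta$. With~\eqref{eq:G},
\[
\E[(1-pu^2)^2]\le\big(\|1-G^2\|_2+3\beta\big)^2\le\Pr[p<1]+66\lambda+15\beta\le\Pr[p<1]+\eps .
\]
Finally, $\|u\|_2\le\sqrt2+1$. A permutation that preserves $p$ also preserves $KF$ and each of its homogeneous parts, and therefore preserves $u$. \qed

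\section{Concrete Fooling and Learning Results}\label{sec:concrete}

We repeatedly use the following inequality, which holds for all real numbers $p$ and $u$:
\begin{equation}\label{eq:pointwise}
1-(1-pu^2)^2\le\I[p>0].
\end{equation}

\subsection{Low-Weight PTFs on the Hypercube}

A polynomial of weight $W$ is integer-valued and bounded by $W$ on the cube, whether it is written over $\{\pm1\}$ or over $\{0,1\}$. So Theorem~\ref{thm:ptf} follows from the next statement.

\begin{theorem}\label{thm:ptf-sandwich}
If $p:\cube\to\Z$ has degree at most $d$ and $\|p\|_2\le W$, then $\I[p>0]$ has an $\eps$-sandwich of degree $(d\log(W)/\eps)^{O(1)}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} with error $\eps/2$. As $p$ is integer-valued, $\Pr[p<1]=\Pr[p\le0]$. So the left side of~\eqref{eq:pointwise} is a pointwise lower bound on $\I[p>0]$ whose mean is within $\eps/2$ of $\Pr[p>0]$. The same argument for $1-p$ gives such a lower bound on $\I[1-p>0]=1-\I[p>0]$. This supplies the upper half of the sandwich.
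\end{proof}

\subsection{Gaussian PTFs}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We may assume $p\ne0$. Let $\bz\sim N(0,I)$. By Fact~\ref{fact:cw}, we can scale $p$ so that $\Pr[|p(\bz)|\le1]\le\eps/2$ and $\E[p(\bz)^2]^{1/2}=W/2$, where $W=(d/\eps)^{O(d)}$.

Let $\bz_N\in\R^n$ have independent coordinates, each a sum of $N$ uniform signs divided by $\sqrt N$. As $N\to\infty$, the vector $\bz_N$ converges to $\bz$ in distribution and in all moments. For large $N$, the function $p(\bz_N)$ is a polynomial of degree at most $d$ in $nN$ bits, with $L_2$ norm at most $W$.

Apply Proposition~\ref{prop:main} to it with error $\eps/2$. The resulting polynomial has degree at most some $k_0=(d/\eps)^{O(1)}$ that does not depend on $N$. It is symmetric within each block of $N$ bits. Hence it equals $u_N(\bz_N)$ for a polynomial $u_N$ on $\R^n$ of degree at most $k_0$.

We have $\E[u_N(\bz_N)^2]\le9$. The Gram matrix of the monomials of degree at most $k_0$ under $\bz_N$ converges to the Gaussian one, which is positive definite. So the coefficients of $u_N$ stay bounded, and a subsequence converges to a polynomial $u$. In the limit,
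\[
\E\big[(1-p(\bz)u(\bz)^2)^2\big]\le\Pr[p(\bz)\le1]+\eps/2\le\Pr[p(\bz)\le0]+\eps .
\]
Let $k=2d+4k_0$. By~\eqref{eq:pointwise} and moment matching, $\Pr_D[p>0]\ge\Pr[p(\bz)>0]-\eps$. The same bound for $-p$ gives the other direction, because $\Pr[p(\bz)=0]=0$.
\end{proof}

\subsection{Neurons over Constant-Depth Features}

The next statement implies Theorem~\ref{thm:ac0}.

\begin{theorem}\label{thm:ac0-sandwich}
If $\Phi$ is a depth-$h$ feature map and $g$ is a weight-$W$ neuron, then $g\circ\Phi$ has an $\eps$-sandwich of degree $(\log(MW)/\eps)^{O_h(1)}$.
\end{theorem}

\begin{proof}
We start with thresholds. Let $s=w_0+\sum_jw_j\Phi_j$ have integer coefficients of total absolute value at most $2W$. By Fact~\ref{fact:braverman}, each $\Phi_j$ has an $\eps/(16W)$-sandwich of degree $d=(\log(MW/\eps))^{O_h(1)}$. Replace $\Phi_j$ by its lower polynomial if $w_j\ge0$, and by its upper polynomial otherwise. This gives a degree-$d$ polynomial $p\le s$ with $\E[s-p]\le\eps/8$. By Markov's inequality and Fact~\ref{fact:hyper},
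\[
\Pr[2p<1]\le\Pr[s\le0]+\eps/4,\qquad\|2p\|_2\le e^d(4W+1).
\]
Apply Proposition~\ref{prop:main} to $2p$ with error $\eps/4$. We obtain a polynomial
\[
1-(1-2pu^2)^2\le\I[p>0]\le\I[s>0]
\]
of degree $(\log(MW)/\eps)^{O_h(1)}$ and mean at least $\Pr[s>0]-\eps/2$.

For an integer $t$ with $-W<t\le W$, use this with $s=\langle\bw,\Phi\rangle-t+1$ and with $s=t-\langle\bw,\Phi\rangle$. The two polynomials give an $\eps$-sandwich for $\I[\langle\bw,\Phi\rangle\ge t]$. If the activation $f$ is nondecreasing, then
\[
g\circ\Phi=f(-W)+\sum_{-W<t\le W}\big(f(t)-f(t-1)\big)\,\I[\langle\bw,\Phi\rangle\ge t],
\]
where we take $W$ to be an integer. The coefficients in the sum are nonnegative and add up to at most $1$. So the same combination of sandwiches is an $\eps$-sandwich for $g\circ\Phi$. If $f$ is nonincreasing, apply this to $1-f$.
\end{proof}

\subsection{Testing and Learning with Arbitrary Label Noise}

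\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $k$ be the degree in Theorem~\ref{thm:ac0-sandwich} for error $\eps/2$, and let $\nu=\eps/(12(n+1)^k)$. For $q:\cube\to\R$ define $\bar q(\bz)=\E[q(\bx)\mid\Phi(\bx)=\bz]$ on the image of $\Phi$, and $\bar q(\bz)=0$ elsewhere. The queries are
\[
\I[\bz\notin\mathrm{image}(\Phi)]\qquad\text{and}\qquad\I[y=b]\,\bar\chi_T(\bz)\quad\text{for }b\in\{0,1\},\ |T|\le k .
\]
We show that for each $D$ in the theorem, the mean of some query differs by more than $\nu$ from its mean under $D_0$. Tolerance $\nu/3$ then suffices.

Suppose instead that all the means differ by at most $\nu$. Let $g$ be a weight-$W$ neuron. For $b\in\{0,1\}$, the function $(g-b)^2$ is again a weight-$W$ neuron. Let $q_{b,-},q_{b,+}$ be an $\eps/2$-sandwich of degree $k$ for $(g\circ\Phi-b)^2$. Then $\bar q_{b,-}\le(g-b)^2\le\bar q_{b,+}$ on the image of $\Phi$.

Each $q_{b,\pm}$ has $L_1$ norm at most $2$, so each of its Fourier coefficients is at most $2$ in absolute value. Hence the means of $\I[y=b]\,\bar q_{b,\pm}(\bz)$ under $D$ and $D_0$ differ by at most $2(n+1)^k\nu$. Under $D_0$, the upper and lower bounds, summed over $b$, have means within $\eps/2$ of $\loss(g;D_0)$. Points outside the image contribute at most $\nu$ to $\loss(g;D)$. Therefore
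\[
|\loss(g;D)-\loss(g;D_0)|\le\eps/2+4(n+1)^k\nu+\nu<\eps .
\]
This holds for every $g$, which contradicts the assumption on $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We use polynomial regression, in the spirit of~\cite{KKMS08}. It is enough to achieve loss $\opt+O(\eps)$. Let $k$ be the degree in Theorem~\ref{thm:ac0-sandwich}. Let $\ell(t)=t^2$ for $|t|\le1$ and $\ell(t)=2|t|-1$ otherwise. This function is convex and $2$-Lipschitz.

The algorithm draws $\poly((n+1)^k/\eps)$ samples. By convex programming, it finds a polynomial $q$ of degree at most $k$ that minimizes the empirical mean of $\ell(q(\bx)-y)$ to within $\eps$. It outputs $\tilde q$, the clipping of $q$ to $[0,1]$.

Let $g^*=g\circ\Phi$ have loss at most $\opt+\eps$, and let $g_-,g_+$ be its $\eps$-sandwich. The polynomial $g_+-g_-$ is nonnegative, so all of its Fourier coefficients are at most $\eps$ in absolute value. As the marginal is nearly $k$-wise independent, $\E_D[g_+-g_-]\le2\eps$. Write $\widehat\E$ for the empirical mean. By Markov's inequality, $\widehat\E[g_+-g_-]\le20\eps$ with probability at least $9/10$. In that case
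\[
\widehat\E(\tilde q-y)^2\le\widehat\E\,\ell(q-y)\le\widehat\E\,\ell(g_--y)+\eps\le\widehat\E(g^*-y)^2+41\eps .
\]
Clipped polynomials of degree $k$ form a $[0,1]$-valued class of pseudo-dimension at most $(n+1)^k$. By uniform convergence~\cite{Hau92} and Hoeffding's inequality, with probability at least $9/10$ the empirical losses of $\tilde q$ and $g^*$ are within $\eps$ of their true losses. Hence $\loss(\tilde q;D)\le\opt+44\eps$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

We showed that polynomially many moments, as a function of the degree, determine the acceptance probability of a low-weight PTF on the hypercube and of any PTF in Gaussian space. The quasi-polynomial size of the known Massart lower bounds is therefore inherent in their method. The same result extends Braverman's theorem, at constant error, to circuits with a majority gate on top.

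Three questions remain. First, can the dependence on $W$ be removed on the hypercube? Second, what is the right exponent? The natural target is $k=\widetilde O(d^2/\eps^2)$. Third, can single neurons be learned to constant accuracy in quasi-polynomial time under \emph{every} distribution? By Theorem~\ref{thm:sq}, an SQ lower bound refuting this for low-weight neurons needs a null distribution that constant-depth circuits cannot sample.

\end{document}
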